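# Co-Training with Learners That Only Match Their Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider how good a learning algorithm must be for co-training to work. Blum and Mitchell showed that, when two views are independent given the label, unlabeled data can turn a weak predictor into an arbitrarily accurate one. They assume a learner that already reaches every accuracy at every rate of classification noise. We show that much less is needed. It suffices that each view have an efficient learner which, at one noise rate $\eta$, returns a hypothesis of error at most $\eta$, provided the initial predictor is equally reliable. In particular, weak noise-tolerant learners suffice, although black-box boosting on one view cannot take them past the noise rate.

More generally, we assign each learner a *gain*, and show that co-training reaches any accuracy in polynomial time if the two gains have a nonnegative sum and the initial predictor satisfies explicit inequalities. For fixed parameters, we prove that each of these conditions is also necessary for black-box algorithms.

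## 1 INTRODUCTION

Many examples come with two descriptions. A web page has its own text and the text of the links that lead to it, and a broadcast has a picture and a sound track. Co-training [6] exploits this by letting a classifier for each description label cheap unlabeled examples for the other. The hope is that two mediocre learners will improve each other a little at a time.

The basic guarantee for the method, Theorem 1 of Blum and Mitchell [6], works differently. If the views are independent given the label, a weak predictor on the first view supplies randomly corrupted labels for the second. The second class is assumed to be PAC learnable with classification noise, so its learner removes the corruption in one step. Information flows in one direction, and all of the improvement comes from that learner.

What if the learner is only modestly good? Without noise one could boost it [14]. With noise, Kalai and Servedio [10] showed that boosting can bring the error arbitrarily close to the noise rate, and that efficient black-box boosting cannot in general go further if one-way functions exist. Here the noise rate is the error of the initial predictor, so combining [6] and [10] leaves us about where we started.

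We show that teaching in both directions removes this barrier. Suppose a learner turns labels with noise rate $\eta$ into a hypothesis with error $\theta$. Define its *gain* as

$$g=\ln\frac{1-\theta}{\theta}-\ln\frac{1-\eta}{\eta}.$$

Our main result (Section 5) is that, from a suitable initial predictor, learners with gains $g_1$ and $g_2$ can be co-trained to any accuracy in polynomial time, from unlabeled data alone, whenever

$$g_1+g_2\ge 0.$$

Neither learner has to be more accurate than its training labels. One may even be less accurate, if the other makes up the difference. The theorem of [6] is the extreme case in which $g_2$ is so large that the first view needs no learner. Section 5.1 shows that our conditions are exactly the ones a black-box method needs. Section 6 gives an application to classes for which no noise-tolerant learner is supplied.

## 2 A FORMAL FRAMEWORK

We use the model of [6]. An example $(x_1,x_2)\in X_1\times X_2$ is drawn from a distribution $\mathcal D$. There are targets $f_1\in C_1$ and $f_2\in C_2$ that agree with probability one, and $y=f_1(x_1)=f_2(x_2)\in\{0,1\}$ is the label. Throughout, we assume *conditional independence*: $x_1$ and $x_2$ are independent given $y$. Let $p=\Pr[y=1]$. When $i$ denotes one view, $j$ denotes the other.

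We are given unlabeled examples and a Boolean predictor $h(x_1)$ with

$$\operatorname{Cov}(h,y)=\Pr[h=1]\,\big(\Pr[y=1\mid h=1]-p\big)\ \ge\ \alpha>0 .$$

The predictor is *weakly useful* in the sense of [6] exactly when this holds with $\alpha=1/\mathrm{poly}(n)$, where $n$ is the length of an example. The inequality implies that $\alpha\le 1/4$, and that $p$, $1-p$, $\Pr[h=0]$ and $\Pr[h=1]$ are all at least $\alpha$.

For $0<\eta,\theta<1/2$, an *$(\eta,\theta)$-learner* for a class $C$ is an algorithm with the following property. For every $f\in C$ and every distribution, given random examples whose labels are flipped independently with probability $\eta$, it returns with probability at least $2/3$ a Boolean hypothesis of error at most $\theta$. Error is measured against $f$. Nothing is promised at other noise rates. Writing $L(t)=\ln\frac{1-t}{t}$, the learner's gain is $g=L(\theta)-L(\eta)$.

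### 2.1 A LOG-ODDS REPRESENTATION

Let $\lambda(t)=\ln\frac{t}{1-t}$, with infinite values at $0$ and $1$, and let $\sigma$ be its inverse. We identify a set $V\subseteq X_i$ with the event $x_i\in V$, and write

$$\mu(V)=\Pr[V],\qquad \pi(V)=\Pr[y=1\mid V],\qquad s(V)=\lambda(\pi(V)),\qquad s_0=\lambda(p).$$

The initial predictor is described by the two numbers

$$A=s(\{h=0\}),\qquad B=s(\{h=1\}),$$

which satisfy $A<s_0<B$.

Conditional independence has two consequences that we will use. The first lets one view *reweight* the other. If $s(V)$ is finite, let $Q_V(u)$ be the distribution that draws a random positive example of $V$ with probability $\sigma(u)$, and a random negative example of $V$ otherwise. By Bayes' rule, for any $S\subseteq X_j$ of positive mass,

$$\text{given } V \text{ and } S,\quad x_i\sim Q_V\big(s(V)+s(S)-s_0\big). \tag{1}$$

The second lets one view *evaluate* the other. For a Boolean function $r(x_j)$, let

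$$\operatorname{adv}(r)=\mathbb E[r\mid y=1]-\mathbb E[r\mid y=0]=\frac{\operatorname{Cov}(r,y)}{p(1-p)}\in[-1,1].$$

Then $\mathbb E[r\mid x_i]=\mathbb E[r]+\operatorname{adv}(r)(y-p)$. Hence, for any Boolean $c(x_i)$,

$$\begin{aligned}\mathbb E[r\mid V]&=\mathbb E[r]+\operatorname{adv}(r)\,(\pi(V)-p),\\ \operatorname{Cov}(c,r\mid V)&=\operatorname{adv}(r)\operatorname{Cov}(c,y\mid V).\end{aligned} \tag{2}$$

## 3 A HIGH LEVEL VIEW AND RELATION TO EARLIER WORK

The theorem of [6] makes assumptions about the distribution, the initial predictor, and the learner. Later work has concentrated on the first two. Our subject is the third.

Dasgupta, Littman and McAllester [8] bound the error of two classifiers in terms of their disagreement, and Abney [1] allows some dependence between the views. Balcan, Blum and Yang [4] replace independence by expansion and analyze an iterative algorithm. Their learners must reach arbitrary accuracy from positive examples alone, with one-sided error. Balcan and Blum [3] show that under independence one labeled example can replace the initial predictor. This holds for classes of finite VC-dimension if computation is ignored, and for linear separators in polynomial time. Blum and Mansour [5] handle weakly dependent views for homogeneous linear separators with a margin and centered data. Wang and Zhou [15] analyze repeated empirical risk minimization, and Lang, Sontag and Vijayaraghavan [11] bound the error of a student that fits a weak teacher. These results do not give an efficient reduction to learners of limited accuracy.

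The closest work in technique is on boosting with noise [10, 12]. Like those papers, we use the branching programs of Mansour and McAllester [13], which repeatedly split and merge the cells of a partition. A squared-error analysis of such programs appears in Kalai [9]. Rebalancing a cell by means of noisy labels is an idea of Kalai and Servedio [10], and our lower bound adapts their use of a random-looking biased target and a minimally helpful learner. They also reach arbitrary accuracy from a stronger kind of weak learner, which must find correlation even under very unbalanced distributions. We do not assume this. Scoring hypotheses against the weak predictor, as in (2), comes from [6].

What we add is an analysis of the feedback between two such partitions. Each one limits how far the other can be refined. We show that if $g_1+g_2\ge0$, the two limits cannot both be reached until both partitions are nearly pure.

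## 4 A BALANCED EXAMPLE

A numerical example shows the mechanism. It is not used in the proofs.

Let $p=1/2$, and suppose each view has a $(1/3,1/4)$-learner. Such a learner turns labels that are right with odds $2:1$ into a hypothesis that is right with odds $3:1$, so its gain is $\ln(3/2)$. Suppose each prediction of our current classifier on the first view is right with odds $10:1$. Consider a cell $V$ of the second view in which positives outnumber negatives by $12:1$. This cell is already purer than the teacher. Can the teacher still help to split it?

By (1), the examples of $V$ that the teacher calls positive have odds $120:1$, and those it calls negative have odds $1.2:1$. Mixing these two sources produces any odds in between. In particular, we can attach label $1$ to examples with odds $4.8:1$ and label $0$ to examples with odds $1.2:1$. In the right proportions, this is exactly noise of rate $1/3$ on a distribution with odds $2.4:1$. On that distribution each constant hypothesis has error above $1/4$, so the learner must reveal something new about $V$.

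The same device works until the odds of the cell reach $15:1$. Cells of that quality can then take the first view to $22.5:1$, and so on. Each exchange multiplies the odds by $3/2$.

A proof must also handle unbalanced targets and gains that are zero or negative. It must keep the number of cells small, and it must work without knowing any of these odds.

## 5 PAC LEARNING WITH LIMITED LEARNERS

We collect the size parameters in one integer $T$, which is given to the algorithm. It bounds the example length, the running times of the learners, and the time needed to evaluate $h$ or any returned hypothesis. By imposing a clock, we may assume that these time bounds hold on all inputs. We also require that $T$ be at least $1/\alpha$ and, for each learner used, at least $1/\eta_i$, $1/(\frac12-\eta_i)$ and $1/(\frac12-\theta_i)$.

**Theorem 1** *Assume conditional independence, and let $0<\epsilon,\delta\le1/2$. Suppose $C_2$ has an $(\eta_2,\theta_2)$-learner with gain $g_2$, and the initial predictor satisfies*

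$$B-A\ge 2L(\eta_2),\qquad A\le g_2,\qquad B\ge -g_2. \tag{3}$$

*Suppose also that one of the following holds:*

*(a) $g_2\ge\ln\frac1{\alpha\epsilon}$; or*

*(b) $C_1$ has an $(\eta_1,\theta_1)$-learner with gain $g_1$, and*

$$g_1+g_2\ge0,\qquad B-A+2g_2\ge 2L(\eta_1). \tag{4}$$

*Then, from unlabeled data only and in time $\mathrm{poly}(T,1/\epsilon,\log(1/\delta))$, one can find with probability at least $1-\delta$ a hypothesis for $f_2$ with error at most $\epsilon$. In case (b) one also finds such a hypothesis for $f_1$.*

Condition (3) says that $h$ is good enough to start the second learner. The last inequality in (4) says that the result is good enough to start the first. None of the conditions in case (b) involves $\epsilon$.

Case (a) recovers the theorem of Blum and Mitchell. To see this, note that $\sigma(B)-\sigma(A)=\operatorname{Cov}(h,y)/\operatorname{Var}(h)\ge4\alpha$ and $\lambda'\ge4$, so

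$$B-A\ \ge\ 16\alpha\ \ge\ 2L(\tfrac12-\alpha).$$

If $C_2$ is learnable with classification noise, take $\eta_2=\frac12-\alpha$ and $\theta_2=\alpha\epsilon/4$. Then $g_2\ge\ln\frac1{\alpha\epsilon}\ge|s_0|$, which gives both (3) and (a).

Case (b) is the new part. Here are two instances with $g_1=g_2=0$.

**Corollary 1** *Fix $0<\eta<1/2$, and suppose $C_1$ and $C_2$ have polynomial-time $(\eta,\eta)$-learners. Then $(C_1,C_2)$ is learnable in polynomial time from unlabeled data, given a weakly useful $h$ with $\Pr[y\ne b\mid h=b]\le\eta$ for $b=0,1$.*

Indeed, here $A\le-L(\eta)$ and $B\ge L(\eta)$.

Next, call a class *weakly learnable with noise* if, for some $\kappa=1/\mathrm{poly}(n)$ and every $0<\eta<1/2$, it has an $(\eta,\frac12-\kappa)$-learner running in time $\mathrm{poly}(n,1/(1-2\eta))$.

**Corollary 2** *Suppose $C_1$ and $C_2$ are weakly learnable with noise. Then $(C_1,C_2)$ is learnable in polynomial time from unlabeled data, given any weakly useful $h$ whose error is at most $\min(p,1-p)$.*

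The last condition says that $h$ is no worse than a constant. It is equivalent to $A\le0\le B$, and is automatic when $p=1/2$. The corollary follows by taking all of $\eta_i,\theta_i$ equal to $\frac12-\min(\kappa,\alpha)$.

The proof of the theorem rests on two lemmas. The first says when a cell can be split, and the second bounds the number of splits. Our choice of $T$ ensures that

$$T\ge4,\qquad |s_0|\le\ln T,\qquad \tfrac4T\le L(\eta_i)\le\ln T,\qquad L(\theta_i)\ge\tfrac4T,\qquad g_i\ge-\ln T.$$

Set

$$\gamma=\frac1{20T},\qquad M=\ln\frac{T^7}{\epsilon},\qquad \rho=\frac{\gamma e^{-M}}{16},\qquad \Delta=\frac{\rho}{T},$$

$$\beta=\frac{\gamma\epsilon}{4T},\qquad K=\Big\lceil\frac{160}{\beta\Delta^4\rho^2}\Big\rceil,\qquad \zeta=\frac{\beta}{K}.$$

Call a set *heavy* if its mass is at least $\zeta$. Both level sets of $h$ are heavy.

For $V\subseteq X_i$ and $N,P\subseteq X_j$, the procedure $\mathrm{Teach}(V,N,P)$ runs the learner for view $i$ once for each triple $(w,w_0,w_1)\in\{0,\gamma,2\gamma,\dots,1\}^3$, and returns all the resulting hypotheses. Each training example is made as follows.

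1. Choose a label $\ell$, equal to $1$ with probability $w$ and to $0$ otherwise.
2. Let $S=P$ with probability $w_\ell$, and $S=N$ otherwise.
3. Draw unlabeled pairs until $x_i\in V$ and $x_j\in S$, and output $(x_i,\ell)$.

A run that needs more than $40Te^M/\zeta^2$ pairs is stopped and returns the constant $0$. We call $N$ and $P$ the *teachers*.

**Lemma 1** *Let $V\subseteq X_i$ and $N,P\subseteq X_j$ be heavy, and suppose that*

*(i) $|s(V)|\le M$;*

*(ii) $s(N)<s(P)$ and $s(P)-s(N)\ge2L(\eta_i)$;*

*(iii) $s_0-s(P)-g_i-\gamma\ \le\ s(V)\ \le\ s_0-s(N)+g_i+\gamma$.*

*Then, with probability at least $1/2$, $\mathrm{Teach}(V,N,P)$ returns some $c$ with $\operatorname{Cov}(c,y\mid V)\ge\rho$.*

**Proof.** We simulate slightly more noise than the learner expects, by an amount too small for it to detect. This is what makes zero gain sufficient.

Put $\Lambda=L(\eta_i)-2\gamma$ and $E=L(\theta_i)-\gamma$, both of which are positive. Let $u_S=s(V)+s(S)-s_0$ for $S=N,P$. By (ii), the interval $[u_N+\Lambda,\,u_P-\Lambda]$ is nonempty. By (iii), its left end is at most $g_i+\gamma+\Lambda=E$, and its right end is at least $-E$. So it contains a number $u$ with $|u|\le E$.

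Consider an example from $Q_V(u)$ whose label is flipped with probability $\eta'=\sigma(-\Lambda)$. Given label $1$, it has distribution $Q_V(u+\Lambda)$. Given label $0$, it has distribution $Q_V(u-\Lambda)$. Since $u\pm\Lambda\in[u_N,u_P]$, both are mixtures of $Q_V(u_N)$ and $Q_V(u_P)$. By (1), some triple $(w,w_0,w_1)\in[0,1]^3$ therefore produces exactly this noisy example.

Rounding the triple to the grid changes the distribution of an example by at most $\gamma$ in total variation. Since $\sigma'\le1/4$, replacing $\eta'$ by $\eta_i$ changes it by at most $\gamma/2$. The learner reads at most $T$ examples, so the total change is at most $3/40$.

In step 3, a pair is accepted with probability

$$\mu(V)\mu(S)\left[\frac{\pi(V)\pi(S)}{p}+\frac{(1-\pi(V))(1-\pi(S))}{1-p}\right]\ \ge\ \zeta^2\min\{\pi(V),1-\pi(V)\}\ \ge\ \frac{\zeta^2e^{-M}}2 .$$

By Markov's inequality, the run is stopped with probability at most $1/20$. Thus, with probability at least $\frac23-\frac3{40}-\frac1{20}>\frac12$, it returns a hypothesis $c$ with error at most $\theta_i$ under $Q_V(u)$.

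Let $e_+$ and $e_-$ be the error rates of $c$ on the positive and negative examples of $V$. Each class has weight at least $\sigma(-E)$ under $Q_V(u)$, so

$$e_++e_-\ \le\ \frac{\theta_i}{\sigma(-E)}=\frac{\sigma(-E-\gamma)}{\sigma(-E)}\ \le\ e^{-\gamma/2}\ \le\ 1-\frac\gamma4 .$$

Here we used that $(\ln\sigma)'=1-\sigma\ge1/2$ on the negative axis. Finally, by (i),

$$\operatorname{Cov}(c,y\mid V)=\pi(V)(1-\pi(V))(1-e_+-e_-)\ \ge\ \frac{e^{-M}}4\cdot\frac\gamma4=\rho.\qquad\blacksquare$$

The algorithm is given in Table 1. For each view it keeps a partition $\Pi_i$ of $X_i$ into at most $K$ cells. It also keeps a fixed *reference* $r_i$, a function of the other view, with which it measures progress. It need not know $p$, $A$, $B$ or the gains.

---

1. Let $r_2=h$. Run $\mathrm{Teach}(X_2,\{h=0\},\{h=1\})$, and let $r_1$ be the returned hypothesis with the largest estimated covariance with $h$. Set $\Pi_i=\{X_i\}$ for $i=1,2$.

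2. Repeat at most $\lceil 32/(\zeta\Delta^2\rho^2)\rceil+1$ times:
   - Call a cell *eligible* if its estimated mass is at least $3\zeta/4$.
   - For each view $i$ that has a learner, run $\mathrm{Teach}(V,N,P)$ for all eligible $V\in\Pi_i$ and $N,P\in\Pi_j$. When $i=2$, either teacher may also be a level set of $h$.
   - If no returned $c$ has estimated $\operatorname{Cov}(c,r_i\mid V)\ge\Delta\rho/2$, go to step 3. Otherwise choose one such $(i,V,c)$.
   - *Split* $V$ according to the value of $c$.
   - *Merge:* estimate $\mathbb E[r_i\mid W]$ for each cell $W$ of $\Pi_i$. Divide $[0,1]$ into $K$ equal intervals, and unite cells whose estimates lie in the same interval.

3. Output $h_1$ and $h_2$, where $h_i$ is $1$ on a cell $V\in\Pi_i$ exactly when the estimate of $\mathbb E[r_i\mid V]$ exceeds that of $\mathbb E[r_i]$.

**Table 1:** Co-training by splitting and merging. Each call to Teach is repeated $O(\log(T/\epsilon\delta))$ times.

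---

Each batch of estimates uses a fresh unlabeled sample, large enough to give the underlying unconditional probabilities within $K^{-6}$. Conditional quantities are computed from empirical ratios, with $0/0=0$. On sets of mass at least $K^{-4}$, conditional means and covariances are then accurate within $6K^{-2}\le1/K$. Every heavy cell is eligible, and every eligible cell has mass at least $\zeta/2\ge K^{-4}$.

A partition is stored as its sequence of splits and merges, so the cell containing a point can be found in polynomial time. The whole algorithm therefore runs in the time claimed, on any input. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all estimates have the stated accuracy and every repeated call covered by Lemma 1 succeeds. We assume this from now on.

**Lemma 2** *Under (3), both references satisfy $\operatorname{adv}(r_i)\ge\Delta$, and step 2 ends because no split is found.*

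**Proof.** First, $\operatorname{adv}(h)\ge4\alpha\ge4/T\ge\Delta$. Since $s(X_2)=s_0$, condition (3) makes Lemma 1 apply in step 1. By (2), some returned hypothesis has covariance at least $4\rho/T=4\Delta$ with $h$. Hence $\operatorname{Cov}(r_1,h)\ge4\Delta-2/K\ge\Delta$. Using (2) again, $\operatorname{adv}(r_1)\ge\operatorname{Cov}(r_1,y)\ge\Delta$.

Now define $\Phi(\Pi)=\sum_{V\in\Pi}\mu(V)\pi(V)^2\in[0,1]$. A chosen split satisfies

$$\operatorname{Cov}(c,y\mid V)\ge\operatorname{Cov}(c,r_i\mid V)\ge\Delta\rho/2-1/K\ge\Delta\rho/4.$$

It therefore increases $\Phi(\Pi_i)$ by

$$\mu(V)\,\frac{\operatorname{Cov}(c,y\mid V)^2}{\operatorname{Var}(c\mid V)}\ \ge\ \frac{\zeta\Delta^2\rho^2}{8}.$$

To bound the effect of merging, let $F(x_i)$ be the value of $\pi$ on the cell containing $x_i$ just before the merge. The decrease in $\Phi$ is the minimum of $\mathbb E[(F-G)^2]$ over functions $G$ that are constant on the new cells. If two cells of mass at least $K^{-4}$ are united, their values of $\mathbb E[r_i\mid\cdot]$ differ by at most $3/K$. By (2), their values of $\pi$ differ by at most $3/(K\Delta)$. The remaining cells have total mass at most $(K+1)K^{-4}$. So the decrease is at most

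$$\frac9{(K\Delta)^2}+\frac{K+1}{K^4}\ \le\ \frac{10}{(K\Delta)^2}\ \le\ \frac{\zeta\Delta^2\rho^2}{16}.$$

Each completed iteration thus raises $\Phi(\Pi_1)+\Phi(\Pi_2)$ by at least $\zeta\Delta^2\rho^2/16$. There can be at most $32/(\zeta\Delta^2\rho^2)$ of them. ■

**Proof of Theorem 1.** Consider the final partitions. If a triple $(V,N,P)$ tried in the last iteration satisfied the hypotheses of Lemma 1, it would have produced a $c$ with $\operatorname{Cov}(c,r_i\mid V)\ge\Delta\rho$, and a split would have been made. Therefore:

$(*)$ *No triple of heavy sets allowed in step 2 satisfies (i), (ii) and (iii).*

We claim that every heavy cell $V$, in each view for which the theorem promises a hypothesis, has

$$|s(V)|>\ln\frac1{\alpha\epsilon}. \tag{5}$$

In case (a), use the level sets of $h$ as teachers. They satisfy (ii) by (3). Since $A<s_0<B$, the interval in (iii) contains $[-g_2,g_2]$. A heavy cell of $\Pi_2$ violating (5) would therefore contradict $(*)$.

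In case (b), let $a_i$ and $b_i$ be the smallest and largest values of $s$ among the heavy cells of $\Pi_i$. The other cells have total mass at most $K\zeta=\beta$. So the union $U$ of the heavy cells has $|\pi(U)-p|\le\beta$, and hence $|s(U)-s_0|\le4T\beta\le\gamma$. Since $\pi(U)$ is an average over the heavy cells,

$$a_i\le s_0+\gamma,\qquad b_i\ge s_0-\gamma. \tag{6}$$

In particular, $a_i\le M$ and $b_i\ge-M$.

*The first view teaches the second.* Let $A^*=\min(A,a_1)$ and $B^*=\max(B,b_1)$, and take teachers in $X_1$ with these values of $s$. They satisfy (ii) by (3). The cell attaining $b_2$ satisfies the left inequality of (iii), by (6) and $B^*\ge-g_2$. By $(*)$, it must violate either (i) or the right inequality of (iii). The cell attaining $a_2$ is treated symmetrically, using $A^*\le g_2$. We obtain

$$b_2>\min\{M,\ s_0-A^*+g_2\},\qquad a_2<\max\{-M,\ s_0-B^*-g_2\}. \tag{7}$$

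*The second view teaches the first.* Take the cells attaining $a_2$ and $b_2$ as teachers. If $b_2>M$ or $a_2<-M$, then (6) gives

$$b_2-a_2>M-\ln T-\gamma\ge2L(\eta_1).$$

Otherwise, (7) and (4) give $b_2-a_2>B-A+2g_2\ge2L(\eta_1)$. So (ii) holds in either case.

Since $B^*>s_0$, inequality (7) also gives $a_2<\max\{-M,-g_2\}\le g_1$. Together with (6), this shows that the cell attaining $a_1$ satisfies the right inequality of (iii). Similarly $b_2>-g_1$, and the cell attaining $b_1$ satisfies the left inequality. By $(*)$,

$$a_1<\max\{-M,\ s_0-b_2-g_1\},\qquad b_1>\min\{M,\ s_0-a_2+g_1\}. \tag{8}$$

*Combining the two directions.* Suppose $b_2\le M$. Then (7) gives $b_2>s_0-a_1+g_2$. Because $g_1+g_2\ge0$, this implies

$$a_1>s_0-b_2+g_2\ \ge\ s_0-b_2-g_1 .$$

Now (8) forces $a_1<-M$, and therefore $b_2>s_0+M+g_2\ge M-2\ln T$.

So $b_2>M-2\ln T$ in every case, and (8) then gives $a_1<-M+4\ln T$. The same argument applies to the pair $a_2,b_1$. Thus both partitions have a heavy cell with $s>M-4\ln T$ and a heavy cell with $s<-M+4\ln T$.

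Used as teachers, these cells satisfy (ii). Their interval in (iii) contains every number of absolute value at most

$$M-6\ln T=\ln\frac T\epsilon\ \ge\ \ln\frac1{\alpha\epsilon}.$$

One more application of $(*)$ proves (5) for both views.

It remains to bound the error. By (5), the minority label in a heavy cell $V$ has conditional probability less than $\alpha\epsilon\le\alpha/2$. Since $p\in[\alpha,1-\alpha]$, the sign of $\pi(V)-p$ identifies the majority label, and $|\pi(V)-p|\ge\alpha/2$. By (2), the difference $\mathbb E[r_i\mid V]-\mathbb E[r_i]$ has that same sign and has magnitude at least $\Delta\alpha/2>2/K$. Step 3 therefore gives every heavy cell its majority label. The error is at most $\alpha\epsilon+\beta\le\epsilon$. ■

### 5.1 NECESSITY OF THE CONDITIONS

We now show that the inequalities in (3) and (4) cannot be relaxed.

A *black-box* algorithm may draw unlabeled examples, evaluate $h$, submit labeled samples of its choice to the learners, and evaluate the hypotheses they return. It has no other information about the classes or the targets. Its computation is unrestricted, and it may call the learners even after seeing the example it must classify. The algorithm of Table 1 is of this kind.

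**Theorem 2** *Fix constants $p\in(0,1)$, real $A<\lambda(p)<B$, and $\eta_i,\theta_i\in(0,1/2)$ for $i=1,2$. Suppose at least one inequality in (3) or (4) fails. Then there is an $\epsilon_0>0$ such that the following holds for all large $n$. For every black-box algorithm that uses at most $2^{n^{1/3}}$ examples and calls, there are*

- *classes and targets over $X_1=X_2=\{0,1\}^{n+1}$,*
- *a conditionally independent distribution and a predictor $h$ with the given $p$, $A$ and $B$, and*
- *$(\eta_i,\theta_i)$-learners, given as oracles, with sample size $n^4+n$,*

*on which the algorithm has expected error at least $\epsilon_0$.*

For fixed parameters, then, (3) and (4) are necessary and sufficient for black-box co-training to reach arbitrary accuracy with polynomially many examples and calls. Choosing $g_1<-g_2$ also covers algorithms that never call the first learner. So a learner of fixed gain on the second view is not enough by itself.

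**Proof.** We give each view one visible bit of information about the label, and construct learners that cannot be made to reveal more.

*Choosing the visible information.* Set $A_1=A$ and $B_1=B$. We choose $A_2\le s_0\le B_2$ so that, for each $i$,

$$B_j-A_j<2L(\eta_i)\qquad\text{or}\qquad A_i,B_i\notin[\,s_0-B_j-g_i,\ s_0-A_j+g_i\,]. \tag{9}$$

If (3) fails, take $A_2=B_2=s_0$. The first alternative then holds for $i=1$, and the failure of (3) is exactly (9) for $i=2$.

If (3) holds and (4) fails, take a small $\tau>0$ and set

$$A_2=s_0-B-g_2-\tau<s_0,\qquad B_2=s_0-A+g_2+\tau>s_0.$$

The second alternative holds for $i=2$. For $i=1$, we have $B_2-A_2=B-A+2g_2+2\tau$, and the interval in (9) is

$$[\,A-g_1-g_2-\tau,\ B+g_1+g_2+\tau\,].$$

Whichever inequality in (4) fails, one alternative holds when $\tau$ is small enough.

Let $z_1,z_2$ be bits, independent given $y$, such that the log-odds of $y$ given $z_i=z$ are $s_i(z)$, where $s_i(0)=A_i$ and $s_i(1)=B_i$. If $A_2=B_2$, let $z_2$ be a fair coin. All eight values of $(y,z_1,z_2)$ have positive probability. So the best predictor of $y$ from $(z_1,z_2)$ has some error $2\epsilon_0>0$.

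*The targets and the distribution.* Write a point of $X_i$ as $(z,v)$, with $v\in\{0,1\}^n$. Choose all values $f_i(z,v)$ independently, each equal to $1$ with probability $\sigma(s_i(z))$, and let $C_i=\{f_i\}$.

To draw from $\mathcal D$, first draw $(y,z_1,z_2)$. Then choose each $v_i$ independently and uniformly subject to $f_i(z_i,v_i)=y$. We discard the $o(1)$ fraction of targets for which some such choice is impossible. The views are conditionally independent, and $h=z_1$ has the required parameters.

*The learners.* Define

$$I_{i,z}=\big[\sigma(s_i(z)+A_j-s_0),\ \sigma(s_i(z)+B_j-s_0)\big].$$

Learner $i$ lets $H$ be the set of points that occur at least $n$ times among its first $n^4$ examples. Among its last $n$ examples, it lets $G_{z,\ell}$ be the group of those outside $H$ that have first bit $z$ and label $\ell$.

Its *default hypothesis* gives each point of $H$ its majority label among the first $n^4$ examples. It gives any other point $(z,v)$ the label $1$ exactly when $|G_{z,1}|>|G_{z,0}|$. This hypothesis depends only on the sample.

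Call the sample *surprising* if the points in the four groups are all distinct and, for some group, the number of points with $f_i=1$ is at distance more than $n^{3/4}$ from the interval $|G_{z,\ell}|\cdot I_{i,z}$. The learner returns $f_i$ on a surprising sample, and the default hypothesis otherwise.

*The learners are valid.* Fix any $f_i$ and any distribution on $X_i$, with noise rate $\eta_i$. With probability $1-o(1)$, uniformly over these choices, all of the following hold.

- Every point of mass at least $2/n^3$ belongs to $H$, by a Chernoff bound.
- Each of the at most $n^3$ points of $H$ receives its true label, by Hoeffding's inequality.
- The points in the groups are distinct. Given the first event, a collision has probability at most $\binom n2\cdot 2/n^3$.
- In each group, the numbers of true positives and true negatives are within $n^{3/4}$ of their expectations given $H$.

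Assume these events. If the sample is surprising, the learner makes no error, so suppose it is not. Fix $z$, and consider the points outside $H$ with first bit $z$. If their mass is below $n^{-1/8}$, they contribute $o(1)$ to the error.

Otherwise, let $t$ be the conditional probability that such a point is positive. Both groups $G_{z,\ell}$ have expected size at least $\eta_in^{7/8}$, and their members are positive with probabilities $\sigma(\lambda(t)\pm L(\eta_i))$. Since the sample is not surprising, both probabilities lie within $o(1)$ of $I_{i,z}$. This is a fixed closed subinterval of $(0,1)$, so

$$s_i(z)+A_j-s_0+L(\eta_i)-o(1)\ \le\ \lambda(t)\ \le\ s_i(z)+B_j-s_0-L(\eta_i)+o(1).$$

For large $n$ this excludes the first alternative in (9). The second alternative then gives $|\lambda(t)|\ge L(\theta_i)+\Omega(1)$, that is, $\min(t,1-t)\le\theta_i-\Omega(1)$. The expected sizes of the two groups differ by $\Omega(n^{7/8})$, so the default hypothesis chooses the true majority label on these points. Summing over $z$, its error is at most $\theta_i-\Omega(1)+o(1)\le\theta_i$.

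*The learners reveal nothing more.* Draw in advance the $R=\lfloor2^{n^{1/3}}\rfloor+1$ pairs the algorithm might see, including the test pair. Compare this with an ideal experiment. There we draw $R$ independent triples $(y^k,z_1^k,z_2^k)$, attach uniformly random distinct strings $v_i^k$ in each view, and set $f_i(z_i^k,v_i^k)=y^k$. All other values of $f_i$ are chosen independently as before.

Let $m_i(z,b)$ be the number of strings $v$ with $f_i(z,v)=b$. For an outcome of the ideal experiment, the ratio of its real probability to its ideal probability is

$$\prod_{k=0}^{R-1}\big(1-k2^{-n}\big)^2\ \prod_{k,i}\frac{2^n\Pr[y=y^k\mid z_i=z_i^k]}{m_i(z_i^k,y^k)} .$$

With ideal probability $1-o(1)$, every $m_i(z,b)$ is within $R+2^{2n/3}$ of $2^n\Pr[y=b\mid z_i=z]$. The ratio is then at least $1-O(R^22^{-n}+R2^{-n/3})$. So the experiments are $o(1)$ apart in total variation, and we may work in the ideal one.

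Condition on the $R$ unlabeled pairs and on the algorithm's coins. For each fixed $i$, the values of $f_i$ remain independent. The log-odds of $f_i(z,v)$ are $s_i(z)+s_j(z_j^k)-s_0$ if the point occurs in pair $k$, and $s_i(z)$ if it occurs in none. In both cases its mean lies in $I_{i,z}$.

Consider the run in which every call is answered by the default hypothesis. Our conditioning determines this run completely. By Hoeffding's inequality, each sample it submits is surprising with probability at most $8e^{-2\sqrt n}$. With probability $1-o(1)$ none is surprising, and the actual run is then identical to it.

In the default run, the prediction is a function of the unlabeled pairs and the coins. Given these, the distribution of the test label depends only on the two visible bits of the test pair. So the prediction is wrong with probability at least $2\epsilon_0$. The actual error, averaged over the targets, is therefore at least $2\epsilon_0-o(1)$, and some choice of targets gives at least $\epsilon_0$. ■

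## 6 CLASSES OF SMALL VC-DIMENSION

Theorem 1 is useful when coarse accuracy under noise is much cheaper than fine accuracy. This happens for any class of VC-dimension $d$ that has a *consistency algorithm*, meaning a polynomial-time procedure that finds an efficiently evaluable concept consistent with a labeled sample, or reports that none exists. Affine subspaces over a finite field, with Gaussian elimination, are an example.

A consistency algorithm need not tolerate noise. It can be made to do so by trying all labelings of a sample, but reaching error $\epsilon$ in this way costs a factor $(1/\epsilon)^{O(d)}$. Used with [6], this gives a time bound of $n^{O(\log(1/\epsilon))}$ when $d=O(\log n)$. Theorem 1 lets us enumerate at constant accuracy only. As in [3], we can also dispense with the initial predictor.

**Theorem 3** *Let $C_1$ and $C_2$ have consistency algorithms and VC-dimension at most $d$, where $d\ge1$. Assume conditional independence and $p_0\le p\le1-p_0$, with $p_0>0$ known. From unlabeled data, in time*

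$$(1/p_0)^{O(d)}\,\mathrm{poly}(n,1/\epsilon,\log(1/\delta)),$$

*one can find $h_1,h_2$ such that, with probability at least $1-\delta$, either both of them or both of their complements have error at most $\epsilon$.*

One random labeled example then identifies the correct sign with probability at least $1-\epsilon$. For constant $p_0$ and $d=O(\log n)$, the running time is polynomial.

**Proof.** For $\theta\le1/4$, there is a sample size $m=O((d/\theta)\log(1/\theta))$ at which, with probability at least $9/10$, every concept consistent with the true labels has error at most $\theta$ [7]. By Sauer's lemma, the class realizes at most $(em/d)^d=(1/\theta)^{O(d)}$ labelings of the sample. The consistency algorithm can list one concept for each, by extending labelings one point at a time. Call the result a *$\theta$-list*. Making it requires no labels.

Under noise of rate $1/4$, a concept of error $t$ disagrees with the labels with probability $\frac14+\frac t2$. Form a $\frac18$-list, estimate these probabilities within $1/32$, and return the best member. This is a $(\frac14,\frac14)$-learner running in time $2^{O(d)}\mathrm{poly}(n)$.

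Next take the union of $O(\log(1/\delta))$ independent $(p_0/4)$-lists for $C_1$. With probability at least $1-\delta/3$, it contains an $h$ of error at most $p_0/4$. Such an $h$ has $\Pr[y\ne b\mid h=b]\le1/4$ for both $b$, and $\operatorname{Cov}(h,y)\ge p_0/8$. So it satisfies (3) and (4).

Run Table 1 from every member of the union, with $T=2^{O(d)}\mathrm{poly}(n)/p_0$, accuracy $\epsilon p_0/4$, and failure probability $\delta/3$. A successful run from the good $h$ returns a pair with $\operatorname{adv}(h_i)\ge1-\epsilon/4$ for both $i$. By (2), every pair satisfies

$$\operatorname{Cov}(h_1,h_2)=p(1-p)\operatorname{adv}(h_1)\operatorname{adv}(h_2).$$

Estimate these covariances within $\epsilon p_0/8$, with total failure probability $\delta/3$, and choose the pair with the largest estimate. Since $p(1-p)\ge p_0/2$, this pair has $\operatorname{adv}(h_1)\operatorname{adv}(h_2)\ge1-\epsilon$. After complementing both if necessary, each has advantage at least $1-\epsilon$, and hence error at most $\epsilon$. ■

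## 7 CONCLUSIONS AND OPEN QUESTIONS

Under conditional independence, co-training does not need a learner that removes noise. Once started, it needs only two learners that together lose nothing in log-odds. For fixed parameters, this condition and the starting conditions are exact for black-box methods. The improvement concerns learners outside the statistical query model, since weak statistical query learners can already be boosted on a single view [2].

Several questions remain. Our polynomial has a large degree, and we do not know the best number of unlabeled examples or calls. We have kept the assumptions that the views are conditionally independent and that their targets always agree. It would be useful to know how much dependence or disagreement a strictly positive total gain can absorb. Finally, with more than two classes the log-odds become vectors, and we do not know what replaces the sum of the gains.
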